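# The Exact Learning Curve of Inductive Matrix Completion with the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nuclear norm inductive matrix completion with Gaussian side information, a ground truth of fixed rank, and a sample size proportional to the dimension of the side information. Existing guarantees in this regime are bounds with unspecified constants. We compute the error itself. (1) For every sample ratio, positive noise level, regularization parameter and feature spectrum of bounded condition number, the mean squared error converges to a limit given by a variational formula. (2) The same formula locates a sharp threshold between two phases. Above it, recovery is exact without noise and stable under arbitrary noise. Below it, the error stays bounded away from zero as the noise vanishes, however the parameter is tuned. (3) The curve is not the one predicted by Gaussian matrix sensing, and we evaluate its threshold in closed form in two limits. The proofs rest on the fact that all near-solutions can be exposed by a sublinear number of matrix-vector products with the side information.

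## 1 Introduction

Inductive matrix completion (IMC) predicts the missing entries of $R\in\mathbb R^{m\times n}$ from $N$ noisy entries $z_{ij}$, $(i,j)\in\Omega$, and from side information $X\in\mathbb R^{m\times a}$, $Y\in\mathbb R^{n\times b}$. The standard estimator is $\widehat R=X\widehat MY^\top$, where $\widehat M$ solves
$$\min_{M\in\mathbb R^{a\times b}}\ \frac1N\sum_{(i,j)\in\Omega}\big(z_{ij}-[XMY^\top]_{ij}\big)^2+\lambda\|M\|_*.\tag{1}$$

Ledent et al. (2023) observed that its error, as a function of $N$, has two phases: it falls steeply near a critical sample size, then decays slowly and in proportion to the noise level $\sigma$. For incoherent problems of rank $r$, with side information of condition number $\sigma_0^{-1}$, they proved exact recovery from $\widetilde O(r^2(a+b)\sigma_0^{-4})$ entries. Beyond that point they gave a generalization bound of order $\widetilde O(\sigma\sigma_0^{-2}\sqrt{a^3b/N})$. Their stated long-term aim was a full description of how the error of (1) depends on the sample size.

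Upper bounds cannot provide such a description. They do not say where the transition is, whether it is sharp, or what the error is on either side. Exact answers are known when measurements are inner products with dense Gaussian matrices. An entry of $R$, however, is a rank-one measurement, and the theory for dense measurements does not apply to it.

We give the exact answer for Gaussian side information. Our contributions are as follows.

1. We determine the limiting mean squared error of (1) (Theorem 1). The result covers every solution, with no added ridge term and no rank constraint.
2. We prove the two-phase phenomenon and identify its threshold (Theorem 2).
3. We evaluate the threshold for large rank and for unbalanced dimensions (Theorem 3). For isotropic features, it is strictly larger than for dense Gaussian measurements at every rank and aspect ratio. We also show that the factor $\sigma_0^{-4}$ above is necessary.

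## 2 Related work

**Bounds for matrix completion.** Xu et al. (2013) proved exact recovery for IMC with orthonormal side information. Uniform convergence bounds were given by Chiang et al. (2015) and Ledent et al. (2021). Ledent et al. (2023), our starting point, joined the two approaches. Yang and Ma (2026) obtain sharp rates for noisy IMC, up to logarithmic, rank and conditioning factors, with a nonconvex algorithm. Without side information, see Chen et al. (2020) for noisy recovery and Yan et al. (2026) for the optimal order of the exact recovery threshold. None of these works identifies the limiting error.

**Rank-one matrix sensing.** Our model reduces to the one of Cai and Zhang (2015), who show that $O(r(a+b))$ isotropic measurements suffice for stable recovery.

**Exact asymptotics.** For dense Gaussian measurements, thresholds and errors follow from conic geometry and Gordon's inequality (Chandrasekaran et al. 2012; Amelunxen et al. 2014; Thrampoulidis et al. 2015). The convex Gaussian min-max theorem was recently extended to matrix variables (arXiv:2612.44434). Problem (1) has a different structure: it is convex in $M$, but its measurements are Gaussian only in the factors of $M$, whose width is unbounded.

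**Universality.** With quadratically many samples, rank-one measurements can often be replaced by dense Gaussian ones (Erba et al. 2025; Misiakiewicz and Wen 2026). Theorem 3 shows that this replacement gives the wrong answer at fixed rank.

## 3 Notation and setting

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|v|_1=\frac1N\sum_i|v_i|$ for $v\in\mathbb R^N$. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. A prime marks the counterpart for $Y$ of an object defined for $X$. "W.h.p." means with probability tending to one.

**Assumption 1 (Realizability).** $R=XM_*Y^\top$, where $M_*=P_*P_*'^\top$ has factors with $r$ columns. Let $\Sigma=\mathrm{diag}(s_1,\dots,s_a)$. The pairs $(s_j,\sqrt a\,P_{*,j})$, where $P_{*,j}$ is the $j$th row, are i.i.d. copies of $(s,p_*)\in[\sigma_0,1]\times\mathbb R^r$. Here $\sigma_0>0$, and $\mathbb Ep_*p_*^\top$ is finite and positive definite. The same holds, independently, for $\Sigma'$ and $P_*'$.

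**Assumption 2 (Gaussian side information).** Given these matrices, the rows of $X$ and $Y$ are independent, with laws $N(0,\Sigma^2)$ and $N(0,\Sigma'^2)$.

**Assumption 3 (Sampling).** The entries are sampled independently and uniformly, with independent $N(0,\sigma^2)$ noise. As $N\to\infty$, the rank and the laws of $(s,p_*)$ and $(s',p_*')$ are fixed, $N^2=o(\min(m,n))$, and
$$N/(a+b)\to\alpha\in(0,\infty),\qquad a/(a+b)\to\rho\in(0,1).$$

Put $\rho'=1-\rho$, $\gamma=\rho/\alpha$, $\gamma'=\rho'/\alpha$ and $\nu_*=\lim\|M_*\|_*$.

W.h.p. no row or column is sampled twice. We may therefore write the data as $z_i=x_i^\top M_*y_i+\zeta_i$, $i\le N$, where $x_i,y_i$ are the rows of $G\Sigma$ and $G'\Sigma'$ for independent standard Gaussian matrices $G,G'$. Since $a/m$ and $b/n$ tend to zero, uniformly in $M$,
$$\tfrac1{mn}\|XMY^\top-R\|_F^2=(1+o(1))\,\mathcal E(M),\qquad \mathcal E(M):=\|\Sigma(M-M_*)\Sigma'\|_F^2.$$

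**Optimization problem:** we study (1). For $\lambda=0$ we interpret it as minimizing $\|M\|_*$ subject to fitting all observations.

## 4 Main results

### 4.1 The learning curve

The limit is expressed through an auxiliary problem that involves no large matrices. A *configuration* $\mathfrak c$ of width $k$ consists of the following.

- A square integrable $p\in\mathbb R^k$, defined jointly with $(s,p_*)$ and with a vector $\eta\sim N(0,I_k)$ that is independent of $(s,p_*)$. Put $\Gamma=\mathbb E[s\,p\,\eta^\top]$. Likewise $p'$ and $\Gamma'$.
- Independent centred Gaussians $(u,\omega)$, $(u',\omega')$ and $\zeta\sim N(0,\sigma^2)$. The first has the same second moments as $(sp_*,sp)$, and the second the same as $(s'p_*',s'p')$.
- Vectors $f,f'\in\mathbb R^k$, coupled arbitrarily with the Gaussians of the previous item, with $\mathbb Eff^\top\preceq I$ and $\mathbb Ef'f'^\top\preceq I$.

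Define
$$\Phi=\omega+\sqrt\gamma\,\Gamma f,\qquad \Phi'=\omega'+\sqrt{\gamma'}\,\Gamma'f',\qquad z=u\cdot u'+\zeta,\qquad \hat z=\Phi\cdot\Phi',$$
$$\nu(\mathfrak c)=\tfrac12\big(\mathbb E|p|^2+\mathbb E|p'|^2\big),\qquad \mathcal E(\mathfrak c)=\mathbb E(\omega\cdot\omega'-u\cdot u')^2.$$
Here $\omega\cdot\omega'$ models the prediction at an unseen entry, and $\hat z$ the prediction at a training entry. The correction $F=\Phi-\omega$ models overfitting. It may be any vector with $\mathbb EFF^\top\preceq\gamma\Gamma\Gamma^\top$.

For $\tau\ge0$, taking the infimum over configurations of all widths, let
$$\mathcal V_\tau=\inf_{\mathfrak c}\Big\{\mathbb E(z-\hat z)^2+\lambda\nu(\mathfrak c)+\tau\mathcal E(\mathfrak c)\Big\},\qquad \mathcal E_*=\lim_{\tau\downarrow0}\frac{\mathcal V_\tau-\mathcal V_0}{\tau}.\tag{2}$$
Equivalently, $\mathcal E_*$ is the smallest limit of $\mathcal E(\mathfrak c)$ along minimizing sequences for $\mathcal V_0$.

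**Theorem 1.** *Let $\sigma>0$ and $\lambda>0$. The optimal value of (1) converges in probability to $\mathcal V_0$. Uniformly over the solutions of (1),*
$$\tfrac1{mn}\|\widehat R-R\|_F^2\longrightarrow\mathcal E_*\quad\text{in probability.}$$

**Remark.** For isotropic features, $p$ matters only through its second moments with itself and $p_*$, and the constraint becomes $\mathbb EFF^\top\preceq\gamma\,\mathrm{Cov}(\omega\mid u)$. In general, the square loss in (2) can be replaced by a Huber loss (Appendix B). Width $k$ then gives the value up to $O(k^{-1/2})$, by the proof of Lemma C.2.

### 4.2 Exact recovery and the two phases

Let
$$\mathcal N(\alpha)=\inf\{\nu(\mathfrak c):\hat z=u\cdot u'\text{ a.s.}\},\qquad \alpha_*=\sup\{\alpha:\mathcal N(\alpha)<\nu_*\}.$$
The function $\mathcal N$ is nondecreasing, because the constraint on $F$ tightens as $\alpha$ grows.

**Theorem 2.** *We have $r\le\alpha_*\le C_1r\sigma_0^{-4}$, with $C_1$ absolute. For $\alpha\ne\alpha_*$ there are $c,C>0$ such that w.h.p., simultaneously for all $\lambda\ge0$, all noise vectors $\zeta\in\mathbb R^N$ and all solutions of (1),*
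$$\frac{\|\widehat R-R\|_F}{\sqrt{mn}}\le C(|\zeta|_1+\lambda)\ \ \text{if }\alpha>\alpha_*,\qquad \frac{\|\widehat R-R\|_F}{\sqrt{mn}}\ge c-C|\zeta|_1\ \ \text{if }\alpha<\alpha_*.$$
*In particular, the probability of exact recovery from noiseless entries tends to one above $\alpha_*$ and to zero below it.*

### 4.3 The value of the threshold

Call the ground truth *aligned* if there are numbers $s_*,s_*'$ such that $s=s_*$ whenever $p_*\neq0$, and $s'=s_*'$ whenever $p_*'\ne0$. This always holds for isotropic features. Define
$$\Theta=\sup_{q,q'}\Big\{\sqrt\rho\,\mathbb E[sq]\,\|s'q'\|_2+\sqrt{\rho'}\,\mathbb E[s'q']\,\|sq\|_2\Big\},\qquad \kappa=\frac{\Theta^2}{(s_*s_*')^2},$$
where $q=q(s)$ and $q'=q'(s')$ have unit $L^2$ norm.

**Theorem 3.** *Suppose the ground truth is aligned. In the limits below, $s_*$, $s_*'$ and the laws of $s,s'$ are fixed.*

1. *For every $r$ and $\rho$, $\ \alpha_*>r(1+\kappa)$.*
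2. *For fixed $\rho$, $\ \alpha_*/r\to1+\kappa$ as $r\to\infty$.*
3. *For fixed $r$, let $v\sim\chi^2_r/r$ and $\bar\kappa=\mathbb E[s^2]\,\|s'\|_\infty^2/(s_*s_*')^2$. As $\rho\to1$,*
$$\alpha_*\to r\Big/\mathbb E\Big[\frac{v}{\bar\kappa+v}\Big].$$

**Remarks.**

1. For isotropic features, $r(1+\kappa)(a+b)\sim r(a+b)+r(\sqrt a+\sqrt b)^2$. Asymptotically, that many dense Gaussian measurements suffice (Chandrasekaran et al. 2012, proof of Proposition 3.11). IMC therefore always needs strictly more.
2. For isotropic features, $r=1$ and $b\ll a$, the threshold is $a/\mathbb E[g^2/(1+g^2)]\approx2.904\,a$, where $g\sim N(0,1)$. Dense measurements succeed from $2a$.
3. Suppose $s$ and $s'$ are uniform on $\{\sigma_0,1\}$ and $s_*=s_*'=\sigma_0$. Then $\kappa\ge\sigma_0^{-4}/2$, so the upper bound in Theorem 2 has the right order.

## 5 Proof strategy

### 5.1 Background on existing techniques

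If a Gaussian matrix is accessed through a few adaptive matrix-vector products, each answer is a fresh Gaussian vector plus a correction (Bolthausen 2014; Bayati and Montanari 2011; Yang 2020; Lu 2021). Bayati and Montanari (2012) used this to analyze the Lasso through an algorithm that solves it. We borrow that idea, but we need no fixed point equation for the algorithm and no bound on the rank of the solution.

### 5.2 The lower bound

We compute a nearly optimal dual certificate with polylogarithmically many products. Every near-solution concentrates on the singular vectors of the certificate whose singular values are within a fraction $\delta$ of $\lambda$. We show that there are only $O(\delta N)$ of these. Block Krylov iteration finds them all in $o(1/\delta)$ rounds, hence with $o(N)$ products. The decomposition into a Gaussian part and a correction then turns every near-solution into a configuration.

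### 5.3 The upper bound

We do not try to reproduce a given configuration exactly. Since the loss is convex, it is enough to match the conditional mean of its predictions given a dual variable. We couple the configuration to the dual variable with Brouwer's theorem. Because predictions are bilinear, only two conditional moments matter, and a linear iteration matches them.

### 5.4 From the value to the error

Problem (1) is not strongly convex, so its value does not automatically determine its error. We use optimality in the auxiliary problem to show that all near-solutions are close in Frobenius norm. For exact recovery we follow the plan of Ledent et al. (2023): a dual certificate confines the error to a small class, and a Rademacher bound finishes the argument.

## 6 Conclusion and future directions

We have determined the limiting error of nuclear norm IMC and proved that it has two phases separated by a sharp threshold. The results are asymptotic. They assume Gaussian features, fixed rank and a matrix much larger than the sample. The formula is variational, and we have no closed form for $\alpha_*$ when $r$ and $a/b$ are both finite. Non-Gaussian features, and samples in which rows and columns recur, are natural next cases.

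## References

- Amelunxen, Lotz, McCoy, Tropp (2014). Living on the edge. *Inf. Inference*.
- Arora, Kale (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.
- arXiv:2612.44434. A convex Gaussian min-max theorem for matrix variables.
- Bayati, Montanari (2011). The dynamics of message passing on dense graphs. *IEEE Trans. Inf. Theory*.
- Bayati, Montanari (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations. *Comm. Math. Phys.*
- Cai, Zhang (2015). ROP: matrix recovery via rank-one projections. *Ann. Statist.*
- Chandrasekaran, Recht, Parrilo, Willsky (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.*
- Chen, Chi, Fan, Ma, Yan (2020). Noisy matrix completion. *SIAM J. Optim.*
- Chiang, Hsieh, Dhillon (2015). Matrix completion with noisy side information. *NeurIPS*.
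- Diaconis, Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- Erba, Troiani, Zdeborová, Krzakala (2025). The nuclear route. arXiv:2505.17958.
- Fan (1953). Minimax theorems. *PNAS*.
- Koltchinskii, Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- Ledent, Alves, Lei, Kloft (2021). Fine-grained generalization analysis of inductive matrix completion. *NeurIPS*.
- Ledent, Alves, Lei, Guermeur, Kloft (2023). Generalization bounds for inductive matrix completion in low-noise settings. *AAAI*.
- Lu (2021). Householder Dice. arXiv:2101.07464.
- Misiakiewicz, Wen (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
- Musco, Musco (2015). Randomized block Krylov methods. *NeurIPS*.
- Nesterov (2007). Smoothing technique and its applications in semidefinite optimization. *Math. Program.*
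- Thrampoulidis, Oymak, Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- Xu, Jin, Zhou (2013). Speedup matrix completion with side information. *NeurIPS*.
- Yan et al. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
- Yang (2020). Tensor programs III. arXiv:2009.10685.
- Yang, Ma (2026). Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

## A Concentration inequalities and classic results

Constants $c,C$ may depend on the fixed parameters, and random $o(1)$ terms tend to zero in probability. Put
$$(\mathcal AM)_i=x_i^\top My_i,\qquad \mathcal A^*w=\frac1N\sum_iw_ix_iy_i^\top,\qquad \mathcal D(w)=\begin{pmatrix}0&\mathcal A^*w\\(\mathcal A^*w)^\top&0\end{pmatrix}.$$
If $M=UDV^\top$ is a singular value decomposition, its *balanced* factors are $P=UD^{1/2}$ and $P'=VD^{1/2}$. W.h.p. $\|G\|,\|G'\|\le C\sqrt N$. Cauchy–Schwarz and duality then give
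$$|\mathcal AM|_1\le C\|M\|_*,\qquad \|\mathcal A^*w\|\le C\|w\|_\infty.\tag{A.1}$$

**Rank reduction (Maurey's method).** Let $P,P'$ be balanced factors of $M$, and let $\Upsilon$ have $k$ columns with independent entries $\pm k^{-1/2}$. Then $M_k=(P\Upsilon)(P'\Upsilon)^\top$ has factors of squared Frobenius norm $\|M\|_*$, and $\mathbb E(x^\top(M_k-M)y)^2\le2|P^\top x|^2|P'^\top y|^2/k$. Hence, if $\tilde x_i,\tilde y_i$ are the rows of any two matrices of norm $O(\sqrt N)$, some $\Upsilon$ satisfies
$$\frac1N\sum_i|\tilde x_i^\top(M_k-M)\tilde y_i|+\|M_k-M\|_F\le C\|M\|_*/\sqrt k.\tag{A.2}$$

**Anti-concentration.** For a fresh pair $(x,y)$, the variable $x^\top\Delta y$ is symmetric with kurtosis at most $9$. By Paley–Zygmund,
$$\mathbb P\big(x^\top\Delta y\ge\tfrac12\|\Sigma\Delta\Sigma'\|_F\big)\ge1/32.\tag{A.3}$$

We also use three classical facts.

- For symmetric $S,S_1$, the function $t\mapsto\beta^{-1}\log\mathrm{tr}\,e^{\beta(S+tS_1)}$ has second derivative in $[0,\beta\|S_1\|^2]$ (Nesterov 2007).
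- Let the functions $\Psi(x,\cdot)$ be concave and upper semicontinuous on a compact convex set. If each convex combination of two of them dominates a third, then $\inf_x\max_w\Psi=\max_w\inf_x\Psi$ (Fan 1953).
- Every $L^1$-bounded sequence has a subsequence that becomes uniformly integrable after deleting sets of vanishing probability (the subsequence splitting lemma).

The next lemma is in the spirit of Diaconis and Freedman (1984). $W_2$ denotes the Wasserstein distance.

**Lemma A.1.** *Let $\Xi\in\mathbb R^{d\times T}$ be standard Gaussian with $T=o(d)$. Let $l_1,\dots,l_d$ be independent of $\Xi$, with empirical law converging in $W_2$ to $\mathsf P$. For fixed $k$, uniformly over bounded $B\in\mathbb R^{T\times k}$, the empirical law of $(l_i,(\Xi B)_i)$ is within $o(1)$ in $W_2$ of $\mathsf P\otimes N(0,B^\top B)$.*

*Proof.* For each bounded Lipschitz test function, apply Hoeffding's inequality on a net of matrices $B$ of size $e^{O(kT)}$. Since $\|\Xi^\top\Xi/d-I\|\to0$, the estimate extends off the net, and second moments converge uniformly. The target laws form a relatively compact family, so this gives uniform convergence in $W_2$. ∎

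**Lemma A.2.** *There is $C_0=C_0(\alpha,\rho,\sigma_0)$ such that w.h.p. $\|w\|_\infty\le C_0\|\mathcal A^*w\|$ for all $w$. By duality, every $e\in\mathbb R^N$ equals $\mathcal AM$ for some $M$ with $\|M\|_*\le C_0|e|_1$.*

*Proof.* At the cost of a factor $\sigma_0^{-2}$, take isotropic features. Let $K_{ij}=(x_i\cdot x_j)(y_i\cdot y_j)/(ab)$, with off-diagonal part $K_0$. The diagonal entries are uniformly $1+o(1)$.

In $\mathbb E\,\mathrm{tr}K_0^4$, each term with four distinct indices equals $(ab)^{-3}$. The other $O(N^3)$ terms are $O(N^{-4})$. So $\|K_0\|\to0$, and
$$ab|w|^2/2\le N^2\|\mathcal A^*w\|_F^2\le aN^2\|\mathcal A^*w\|^2.$$
Thus $|w|\le C\sqrt N\|\mathcal A^*w\|$.

Given sample $i$ with $|x_i|,|y_i|\le C\sqrt N$, the terms $K_{ij}^2$, $j\ne i$, are i.i.d. with $L^4$ norm $O(N^{-2})$. A fourth moment bound gives $\sum_{j\ne i}K_{ij}^2\le C/N$ with failure probability $O(N^{-2})$. Therefore $\|K_0w\|_\infty\le C\|\mathcal A^*w\|$. Finally, $|(Kw)_i|=\frac N{ab}|x_i^\top(\mathcal A^*w)y_i|\le C\|\mathcal A^*w\|$. Subtracting bounds $K_{ii}w_i$. ∎

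**Lemma A.3.** *W.h.p., for all $w$ with $\|\mathcal A^*w\|\le1$ and all $\delta\ge N^{-1/4}$, at most $C\delta N$ singular values of $\mathcal A^*w$ are at least $1-\delta$.*

*Proof.* Write $\varsigma_j$ for the $j$th singular value. Fix $w$ and $N^{3/4}\le j\le\min(a,b)/2$. Split $G'\Sigma'=[Y_1,Y_2]$, where $Y_2$ has $j$ columns. With $B=\Sigma G^\top\mathrm{diag}(w)/N$ we have $\mathcal A^*w=[BY_1,BY_2]$. Let $\Pi$ project on the top $j$ left singular vectors of $BY_1$.

By interlacing, $\varsigma_j(BY_1)\ge\varsigma:=\varsigma_{2j}(\mathcal A^*w)$. Hence $\varsigma_j(\Pi B)\ge\varsigma/\|G'\|$. As $Y_2$ is independent of $\Pi B$, a chi-square bound gives $\|\Pi BY_2\|_F^2\ge\frac12\sigma_0^2j^2\varsigma_j(\Pi B)^2$ with failure probability $e^{-cj^2}$. In that case
$$j\|\mathcal A^*w\|^2\ge\|\Pi\mathcal A^*w\|_F^2\ge j\varsigma^2(1+cj/N).$$
Take a union bound over $j$ and over a $1/N$-net of $[-C_0,C_0]^N$, which has size $e^{O(N\log N)}$. Extend to all $w$ by (A.1) and Lemma A.2. Choose $j$ to be a large multiple of $\delta N$; if this exceeds $\min(a,b)/2$, the claim is trivial. ∎

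We use this lemma as follows. Suppose $\|\mathcal A^*w\|\le\lambda$, and let $\Pi_\delta$ project on the eigenvectors of $\mathcal D(w)$ with eigenvalue at least $\lambda(1-\delta)$. Its rank is at most $C\delta N$. If $Z$ stacks the balanced factors of $M$, then
$$\lambda\|M\|_*-\langle\mathcal A^*w,M\rangle=\tfrac12\mathrm{tr}\,Z^\top(\lambda-\mathcal D(w))Z\ge\tfrac{\lambda\delta}2\|(I-\Pi_\delta)Z\|_F^2.\tag{A.4}$$

## B First consequences: reduction to Lipschitz losses

Lemma A.2 has a counterpart for configurations. We enlarge $C_0$ if necessary.

**Lemma B.1.** *Let $e$ be integrable and defined jointly with the prediction $\hat z$ of a configuration. We can change $\hat z$ to $\hat z+e$ while increasing $\nu$ by at most $C_0\mathbb E|e|$, and $\mathcal E$ by an arbitrarily small amount.*

*Proof.* Append to $p$ the $l$ coordinates $\theta l^{-1/2}\tilde\eta$, with $\tilde\eta$ new coordinates of $\eta$. Do the same for $p'$. This adds $\theta^2$ to $\nu$ and at most $\theta^4/l$ to $\mathcal E$. Let $\tilde\omega,\tilde\omega'$ be the new coordinates of $\omega,\omega'$, chosen independently of the old variables, and put $d=e-\tilde\omega\cdot\tilde\omega'$.

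Let $v$ be an independent uniformly random coordinate vector. Take new corrections $\tilde F=tv$ and $\tilde F'=\mathrm{sign}(d)\,tv$. The equation $(\tilde\omega+\tilde F)\cdot(\tilde\omega'+\tilde F')=e$ has the form $t^2+\beta t=|d|$. Its root of smaller modulus satisfies $t^2\le|d|$, so both corrections have second moment matrix at most $l^{-1}\mathbb E|d|\,I$. This root is odd in $(\tilde\omega,\tilde\omega')$, so the new corrections are uncorrelated with the old ones.

The constraints therefore hold if $\mathbb E|d|\le\min(\gamma,\gamma')\sigma_0^2\theta^2$. Since $\mathbb E|d|\le\mathbb E|e|+\theta^2/\sqrt l$, it suffices to take $\theta^2=C_0\mathbb E|e|$ and $l$ large. ∎

Put $L=2\lambda C_0$ and
$$\ell(x)=\max_{|w|\le L}(wx-\iota w^2),\qquad J(M)=\frac1N\sum_i\ell\big(z_i-(\mathcal AM)_i\big)+\lambda\|M\|_*.$$

For Theorem 1 we take $\iota=1/4$, so that $\ell(x)=\min_e\{(x-e)^2+L|e|\}$. By Lemmas A.2 and B.1, the part $e$ of a residual can be fitted at a cost no greater than its loss. So replacing the square by $\ell$ changes neither the value of (1) nor any $\mathcal V_\tau$, and solutions of (1) minimize $J$.

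For Theorem 2 we take $\iota=0$, $\lambda=1$ and $\sigma=0$. By the same argument, $\min J$ is the least nuclear norm of an interpolant, and the auxiliary value is $\mathcal N(\alpha)$.

From now on, $\mathcal V_\tau$ denotes (2) with either loss $\ell$. A *near-solution* is a matrix with $J(M)\le\min J+\epsilon_N$, where $\epsilon_N\to0$ is any given deterministic sequence. Comparison with $M=0$ shows that w.h.p. all near-solutions have $\|M\|_*\le K-1$ for a constant $K$.

## C Main technical lemmas

### C.1 Matrix-vector queries

A *procedure* knows $\Sigma,\Sigma',P_*,P_*',\zeta$ and may use independent randomness. It accesses $G$ only through adaptive right queries $Ge$ and left queries $G^\top o$, and likewise $G'$. Let $T$ be the total number of queries. By Gram–Schmidt and padding, we assume that the sequence of query types is deterministic. We also assume that the right and left queries form the orthonormal columns of matrices $E$ and $O$.

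**Lemma C.1.** *On an enlarged probability space,*
$$GE=\Xi+OH^\top E-O\Lambda.$$
*The entries of $\Xi,H,\Lambda,\Xi',H',\Lambda'$ are i.i.d. standard Gaussian and independent of the initial knowledge. The procedure may use each column of $\Xi$ or $H$ as soon as the corresponding right or left query is answered.*

*Proof.* By induction, given the past, $G$ is standard Gaussian between the orthogonal complements of the earlier queries $E_-,O_-$. For a right query $e$, set $\xi=(I-O_-O_-^\top)Ge+O_-g$, where $g$ is a new standard Gaussian vector. For a left query $o$, set $h=(I-E_-E_-^\top)G^\top o+E_-g$. These are the columns of $\Xi$ and $H$, and each is standard Gaussian given the past.

Each pair $(o,e)$ receives one auxiliary coordinate $\Lambda_{oe}$, drawn at the later of the two queries. If $o$ came first, then $h\cdot e=o^\top Ge$. Otherwise $h\cdot e=\Lambda_{oe}$. Summing over $o$ gives the identity.

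More precisely, this construction makes $(\Xi,H,\Xi',H')$ a family of i.i.d. standard Gaussians, and $(\Lambda,\Lambda')$ another. The distributional assertion is meant for each family separately: the two families are dependent, and we use $\Lambda$ only through $\|\Lambda\|=O(\sqrt T)$ in probability. ∎

Assume $T=o(N)$. Put $X_0=\Xi E^\top\Sigma$, $X_1=OH^\top\Sigma$ and $\mathcal P=\Sigma^{-1}\mathrm{range}(E)$. Both matrices have norm $O(\sqrt N)$. For $P$ with columns in $\mathcal P$,
$$\|G\Sigma P-(X_0+X_1)P\|_F=o(\sqrt N)\|P\|_F.\tag{C.1}$$
Call $M$ *exposed* if its columns lie in $\mathcal P$ and its rows in $\mathcal P'$. Except in Lemma C.4, procedures start by querying $\Sigma P_*$ and $\Sigma'P_*'$. They then know $z$, and $G\Sigma P_*=X_0P_*$. By padding, their number of left queries tends to infinity.

### C.2 The lower bound

**Lemma C.2.** *Uniformly over exposed $M$ of bounded nuclear norm and $N\times N$ matrices with $\|A\|,\|A'\|\le1$, there is a configuration with $\nu(\mathfrak c)=\|M\|_*+o(1)$, $\mathcal E(\mathfrak c)=\mathcal E(M)+o(1)$ and*
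$$\mathbb E\ell(z-\hat z)=\frac1N\sum_i\ell\Big(z_i-\big[(X_0+AX_1)M(X_0'+A'X_1')^\top\big]_{ii}\Big)+o(1).$$

*Proof.* By (A.2), at a cost $O(k^{-1/2})$ we may replace $M$ by $PP'^\top$. Here the factors have $k$ columns, lying in $\mathcal P$ and $\mathcal P'$, and squared Frobenius norm $\|M\|_*$. Choose $B$ with $k$ orthonormal columns whose range contains that of $H^\top\Sigma P$. Let $p_j,\eta_j,f_i$ be the rows of $\sqrt aP$, $HB$ and $\sqrt NAOB$. Then
$$\frac1N\sum_if_if_i^\top\preceq I,\qquad (AX_1P)_i=\sqrt{a/N}\,\Big(\frac1a\sum_js_jp_j\eta_j^\top\Big)f_i.$$
It remains to correct the empirical laws.

Divide $[\sigma_0,1]$ into cells of length at most $\delta$, and reweight the indices $j$ so that each cell has its exact probability. This changes second moments by $o(1)$. Apply Lemma A.1 within each cell. It couples $(s_j,\sqrt aP_{*,j},\eta_j)$ to an exact copy of $(s,p_*,\eta)$, moving $s$ by at most $\delta$ and the other coordinates by $o(1)$ in $L^2$. Keep $p=p_j$. Then $\Gamma$ and the second moments of $(sp_*,sp)$ are within $O(\delta)+o(1)$ of their empirical values.

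Next apply Lemma A.1 to $[\Xi,\Xi']$. It couples the rows of $(X_0P_*,X_0P,X_0'P_*',X_0'P',\zeta)$ to the required Gaussians, within $O_k(\sqrt\delta)+o(1)$ in $L^2$. Keep $f=f_i$ and $f'=f_i'$. The loss is Lipschitz, and $\mathcal E$ is a polynomial in the second moments. Let $N\to\infty$, then $\delta\to0$, then $k\to\infty$. ∎

**Lemma C.3.** *There is a procedure with $T=o(N)$ such that all near-solutions are uniformly within $o(1)$, in nuclear norm, of exposed matrices.*

*Proof.* **Step 1: a dual certificate.** Let $g(w)=\frac1N\sum_i(w_iz_i-\iota w_i^2)$. The minimax theorem on $\{\|M\|_*\le K\}$ gives
$$\min J=\max_{\|w\|_\infty\le L}\big\{g(w)-K(\|\mathcal A^*w\|-\lambda)_+\big\}.$$
With $\beta=\log^2N$, the positive part is uniformly within $o(1)$ of
$$\phi(w)=\beta^{-1}\log\big(1+\mathrm{tr}\,e^{\beta(\mathcal D(w)-\lambda)}\big).$$
By (A.1) and Nesterov's bound, $\phi$ is convex and $C\beta$-smooth for $\|\cdot\|_\infty$.

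Run the conditional gradient method from $w=0$. Each step maximizes $g(v)-K\langle\widetilde\nabla,v\rangle$ over $\|v\|_\infty\le L$ and replaces $w$ by $(1-\theta)w+\theta v$. If $\sum_i|\widetilde\nabla_i-\partial_i\phi(w)|\le\epsilon$, the optimality gap obeys
$$\mathrm{gap}_{t+1}\le(1-\theta)\,\mathrm{gap}_t+C\beta\theta^2+C\theta\epsilon.$$
With $\theta=\log^{-3}N$ and $\epsilon=o(1)$, the gap is $o(1)$ after $\log^4N$ steps.

We estimate gradients as in Arora and Kale (2007). Put $B=e^{\beta(\mathcal D(w)-\lambda)/2}$, $\bar x_i=(x_i,0)$ and $\bar y_i=(0,y_i)$. Then
$$\partial_i\phi=\frac2N\,\frac{B\bar x_i\cdot B\bar y_i}{1+\|B\|_F^2},\qquad \sum_i|B\bar x_i||B\bar y_i|\le CN\|B\|_F^2.$$
Replace $B$ by $\Upsilon B$, where $\Upsilon$ is a fresh normalized Gaussian matrix with $\log^3N$ rows. By the Johnson–Lindenstrauss lemma, $\epsilon=O(1/\log N)$ with failure probability $O(1/N)$. A Taylor polynomial of degree $C\beta$ approximates $B$ within $e^{-\beta}$, and a product with $\mathcal D(w)$ costs four queries. So Step 1 uses polylogarithmically many queries.

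For the output $w$ and any near-solution $M$, we have $J(M)\ge g(w)-\langle\mathcal A^*w,M\rangle+\lambda\|M\|_*$. Hence
$$\lambda\|M\|_*-\langle\mathcal A^*w,M\rangle+K(\|\mathcal A^*w\|-\lambda)_+\le o(1).$$
As $\|M\|_*\le K-1$, the positive part is $o(1)$. Shrink $w$ by a deterministic factor $1-o(1)$. We obtain a deterministic $\delta\to0$, with $\delta\ge N^{-1/4}$, such that w.h.p. all near-solutions satisfy
$$\|\mathcal A^*w\|\le\lambda,\qquad \lambda\|M\|_*-\langle\mathcal A^*w,M\rangle\le\delta^2.\tag{C.2}$$

**Step 2: exposing its top singular vectors.** We use block Krylov iteration (Musco and Musco 2015) with $\mathcal D=\mathcal D(w)$. By Lemma A.3, $\Pi_{2\delta}$ has rank at most $j=\lceil C\delta N\rceil$. Draw a Gaussian $\Upsilon\in\mathbb R^{(a+b)\times2j}$. W.h.p. $\|\Upsilon\|\le C\sqrt N$, and the nonzero singular values of $\Pi_{2\delta}\Upsilon$ are at least $c\sqrt j$. So each $v\in\mathrm{range}(\Pi_{2\delta})$ equals $\Pi_{2\delta}\tilde v$ for some $\tilde v\in\mathrm{range}(\Upsilon)$ with $|\tilde v|\le C\delta^{-1/2}|v|$.

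Let $q$ be the Chebyshev polynomial of degree $d=\lceil\delta^{-2/3}\rceil$ for the interval $[-\lambda,\lambda(1-2\delta)]$. It is bounded by one there, and is at least $\frac12\exp(c\delta^{-1/6})$ on $[\lambda(1-\delta),\lambda]$. For a unit vector $x\in\mathrm{range}(\Pi_\delta)$, take $v$ in that range with $q(\mathcal D)v=x$. Then $|q(\mathcal D)\tilde v-x|\le|\tilde v|=o(1)$.

Computing $\mathcal D^t\Upsilon$ for $t\le d+1$ takes $O(\delta^{1/3}N)$ queries and places $q(\mathcal D)\tilde v$ in $\mathcal P\oplus\mathcal P'$. By (A.4) and (C.2), projecting the balanced factors of a near-solution on $\mathcal P$ and $\mathcal P'$ changes them by $o(1)$ in Frobenius norm. ∎

### C.3 The upper bound

**Lemma C.4.** *For each $\tau\ge0$, $\ \min_M\{J(M)+\tau\mathcal E(M)\}\le\mathcal V_\tau+o(1)$.*

*Proof.* **Step 1: a limit model.** Take three probability spaces. The space $\mathcal S$ carries $(s,p_*)$ and variables $h_1,h_2,\dots$, and $\mathcal S'$ is analogous. The space $\mathcal S_0$ carries $\zeta$ and variables $\xi_t,\xi_t'$, $t\ge1$. Each space also carries a sequence of spare variables. The $h_t,\xi_t,\xi_t'$ and the spares are standard Gaussian, independent of each other and of $(s,p_*)$ and $\zeta$.

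The *history at time $t$* consists of $(s,p_*)$ or $\zeta$, the named Gaussians up to index $t$, and the first $t+1$ spares. Choose orthonormal bases $(e_t),(e_t'),(o_t)$ of the three $L^2$ spaces whose $t$th elements depend only on the history at time $t-1$. We require $e_1,\dots,e_r$ to span the coordinates of $sp_*$, and likewise with primes. Such bases exist: apply Gram–Schmidt to a total sequence, postponing each term until it is measurable and filling the gaps with functions of the first spare.

Define isometries by $\xi(e_t)=\xi_t$ and $h(o_t)=h_t$, and put
$$\mathsf G=\xi+\sqrt\gamma\,h^*:L^2(\mathcal S)\to L^2(\mathcal S_0),\qquad u=\xi(sp_*).$$
To a pair $p\in L^2(\mathcal S)^k$, $p'\in L^2(\mathcal S')^k$, assign $\omega=\xi(sp)$, $\Phi=\mathsf G(sp)$ and the objective in (2), with loss $\ell$. Let $\mathcal W$ be the infimum over all pairs.

We claim that $\min(J+\tau\mathcal E)\le\mathcal W+o(1)$. By continuity, it suffices to treat pairs for which $sp$ and $s'p'$ are spanned by the first $T$ basis elements, with $T$ fixed. At time $t\le T$, evaluate $e_t$ on each of the $a$ rows, using $(s_j,\sqrt aP_{*,j})$, simulated spares and the available columns of $H$. Evaluate $e_t'$ and $o_t$ similarly. Query these vectors, sending $o_t$ to both $G^\top$ and $G'^\top$.

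By Lemma C.1, the rows are i.i.d. copies of the variables of the model. By the law of large numbers, the normalized queries are orthonormal up to $o(1)$, and $a^{-1/2}H^\top E\to(\mathbb Eh_{t'}e_t)_{t',t}$. The identity in Lemma C.1 now shows that the $t$th column of $GE$ is within $o(\sqrt N)$ of $\mathsf Ge_t$ evaluated row by row. Let $P,P'$ have rows $p/\sqrt a$ and $p'/\sqrt b$. The claim follows from $\mathsf G(sp_*)=u$ and $\|PP'^\top\|_*\le\frac12(\|P\|_F^2+\|P'\|_F^2)$.

It remains to prove $\mathcal W\le\mathcal V_\tau$. Concatenating two pairs with weights $\sqrt\theta$ and $\sqrt{1-\theta}$ averages $\hat z$, $\nu$ and $\omega\cdot\omega'$. So Fan's theorem applies on the weak\* compact ball of $L^\infty(\mathcal S_0)$. It gives $w$ with $|w|\le L$ such that, for every pair,
$$\mathcal W\le\mathbb E[w(z-\hat z)-\iota w^2]+\lambda\nu+\tau\mathcal E.\tag{C.3}$$

**Step 2: regularizing a configuration.** Fix a configuration. Add $\delta$ times an independent standard Gaussian vector to $p$, and a corresponding independent Gaussian to $\omega$. Set $f$ to zero where it is large, and multiply it by $1-\delta$. Then add to $f$ an independent centred Gaussian vector that is switched on with probability $\delta$, scaled so that $\mathbb Eff^\top=I$. Do the same with primes.

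These changes move $\hat z$ arbitrarily little in $L^1$, and $\nu,\mathcal E$ arbitrarily little. We may thus assume that $f\in L^4$, that $\mathbb Eff^\top=I$, and that $p$ and $f$ contain independent additive noise with positive definite covariance.

Write $\pi=sp$ as a function of $(s,p_*,\eta)$ and private randomness. Write $(f,f')$ as a function of $(\zeta,u,\omega,u',\omega')$ and private randomness.

**Step 3: coupling it to the history.** Fix $T\ge r$. Let $\mathbf e,\mathbf o,\boldsymbol\xi,\mathbf h$ be the column vectors of the first $T$ terms of the corresponding sequences. Consider $k\times T$ matrices with
$$\mathsf K\mathsf K^\top\preceq\mathbb E\pi\pi^\top,\qquad \mathsf L\mathsf L^\top\preceq I,$$
where the first $r$ columns of $\mathsf K$ are fixed to be $\mathbb E[\pi e_t]$. Together with $\mathsf K',\mathsf L'$, they form a nonempty compact convex set. Put
$$\omega=\mathsf K\boldsymbol\xi+\hat\omega,\qquad \eta=\mathsf L\mathbf h+\hat\eta,$$
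where $\hat\omega,\hat\eta$ are new independent Gaussians with covariances $\mathbb E\pi\pi^\top-\mathsf K\mathsf K^\top$ and $I-\mathsf L\mathsf L^\top$. Applying the functions of Step 2 gives a copy of the configuration, coupled with the history at time $T$.

By Bessel's inequality, the map $(\mathsf K,\mathsf L)\mapsto(\mathbb E\pi\mathbf e^\top,\mathbb Ef\mathbf o^\top)$, together with its primed version, preserves the set. It is continuous. This is clear when the functions of Step 2 are bounded and continuous. It follows in general by $L^2$ approximation, because the law of their arguments does not depend on the parameters. Choose a fixed point by Brouwer's theorem.

**Step 4: matching two moments.** Regress conditionally on the history at time $T$:
$$\pi=\bar\pi+B\hat\eta+\varrho,\qquad (f,f')=(\bar f,\bar f')+B_0(\hat\omega,\hat\omega')+\varrho_0.$$
The barred terms and $B,B_0$ are functions of the history. The remainders are conditionally centred and conditionally uncorrelated with the regressors. By Step 2, the regressors and remainders have positive definite covariances, so $B,B_0\in L^2$. Using later spares, construct in the limit model conditionally centred Gaussian vectors $\varrho^\dagger,\varrho'^\dagger,\varrho_0^\dagger$ with the same conditional covariances as the remainders.

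Let $\mathcal X$ be the Hilbert space of tuples $x=(x_1,x_1',x_2,x_2')$ of $k$-vectors on $\mathcal S,\mathcal S',\mathcal S_0,\mathcal S_0$, with coordinates orthogonal to $\mathbf e,\mathbf e',\mathbf o,\mathbf o$ respectively. Define
$$x^0=\big(\bar\pi-\mathsf K\mathbf e+\varrho^\dagger,\ \ \bar\pi'-\mathsf K'\mathbf e'+\varrho'^\dagger,\ \ (\bar f-\mathsf L\mathbf o,\bar f'-\mathsf L'\mathbf o)+\varrho_0^\dagger\big),$$
$$\mathcal Bx=\big(Bh(x_2),\ \ B'h'(x_2'),\ \ B_0(\xi(x_1),\xi'(x_1'))\big).$$
The fixed point property gives $x^0\in\mathcal X$.

Let $\mathrm{Gr}(x)$ list the four second moment matrices of $x$. For $x\in\mathcal X$, the vectors $\xi(x_1),\xi'(x_1'),h(x_2),h'(x_2')$ are Gaussian with covariances $\mathrm{Gr}(x)$. They are independent of each other, of the history and of the spares. Hence $\mathcal B$ preserves $\mathcal X$, and there is an order preserving linear map $\mathcal L$ with
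$$\mathrm{Gr}(\mathcal Bx)=\mathcal L\,\mathrm{Gr}(x),\qquad \mathrm{Gr}(x^0+\mathcal Bx)=\mathrm{Gr}(x^0)+\mathcal L\,\mathrm{Gr}(x).$$

Let $\mathsf C$ list the covariances of $\hat\omega,\hat\omega',\hat\eta,\hat\eta'$. At the fixed point, these are also the second moments of $\pi-\mathsf K\mathbf e$, $\pi'-\mathsf K'\mathbf e'$, $f-\mathsf L\mathbf o$ and $f'-\mathsf L'\mathbf o$. So the regression gives $\mathsf C=\mathrm{Gr}(x^0)+\mathcal L\mathsf C$. Since $\mathrm{Gr}(x^0)\succ0$, we get $\mathcal L\mathsf C\preceq(1-c)\mathsf C$, and $\mathcal L^t\to0$ geometrically. Therefore $x=\sum_{t\ge0}\mathcal B^tx^0$ converges, solves $x=x^0+\mathcal Bx$, and has $\mathrm{Gr}(x)=\mathsf C$.

Set $\pi^\dagger=\mathsf K\mathbf e+x_1$ and $f^\dagger=\mathsf L\mathbf o+x_2$. Given the history, $\pi^\dagger$ has the same first two moments as $\pi$. Likewise, $(\xi(\pi^\dagger),\xi'(\pi'^\dagger),f^\dagger,f'^\dagger)$ is conditionally Gaussian with the same first two moments as $(\omega,\omega',f,f')$.

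Finally, $h^*\pi^\dagger=\Gamma f^\dagger$. To see this, we check that $\mathbb E[\pi^\dagger h_t]=\Gamma\,\mathbb E[f^\dagger o_t]$ for every $t$.

- For $t\le T$, regressing $h_t$ on $\eta$ gives $\mathbb E[\pi^\dagger h_t]=\mathbb E[\pi h_t]=\Gamma\mathsf L_t$, where $\mathsf L_t=\mathbb E[f^\dagger o_t]$ is the $t$th column.
- For $t>T$, independence gives $\mathbb E[\pi^\dagger h_t]=\mathbb E[B]\,\mathbb E[f^\dagger o_t]$. Regressing $\hat\eta$ on $\eta$ gives $\mathbb E[B]\,\mathrm{Cov}(\hat\eta)=\mathbb E[\pi\hat\eta^\top]=\Gamma\,\mathrm{Cov}(\hat\eta)$, so $\mathbb EB=\Gamma$.

**Step 5: conclusion.** The pair $(\pi^\dagger/s,\pi'^\dagger/s')$ has the same $\nu$ and $\mathcal E$ as the configuration. Its prediction $\hat z^\dagger$ has the same conditional mean as $\hat z$. By conditional Gaussianity, $\mathbb E(\hat z^\dagger)^2\le3(\mathbb E|\Phi|^4\,\mathbb E|\Phi'|^4)^{1/2}$, uniformly in $T$.

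Let $w_T$ be the conditional expectation of $w$ given the history at time $T$. Then $w_T\to w$ in $L^2$, so as $T\to\infty$,
$$\mathbb E[w(z-\hat z^\dagger)-\iota w^2]=\mathbb E[w_T(z-\hat z)-\iota w_T^2]+o(1)\le\mathbb E\ell(z-\hat z)+o(1).$$
By (C.3), $\mathcal W$ is at most the objective of the configuration. ∎

Lemmas C.2–C.4, with $A=A'=I$ and (C.1), give
$$\min J\to\mathcal V_0.\tag{C.4}$$

### C.4 All near-solutions are close

**Lemma C.5.** *If $\sigma>0$ and $\iota=1/4$, the set of near-solutions has Frobenius diameter $o(1)$.*

*Proof.* By passing to subsequences, we may assume that the preceding estimates hold almost surely, and fix a realization. Suppose that near-solutions $M^1,M^2$ satisfy $\|M^1-M^2\|_F\ge c$ along a subsequence. By Lemma C.3, we may take them to be exposed, with $J(M^1),J(M^2)\to\mathcal V_0$.

Let $\widehat M$ solve (1), and put $\hat z=\mathcal A\widehat M$ and $w=2(z-\hat z)$. Optimality gives $\mathcal A^*w\in\lambda\,\partial\|\widehat M\|_*$. By Lemma A.2, $|z_i-\hat z_i|\le L/4$, while $\ell$ is quadratic on $[-L/2,L/2]$. Thus $J(M)-J(\widehat M)\ge\frac cN\sum_i\min(d_i^2,|d_i|)$, where $d=\mathcal AM-\hat z$.

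Let $M$ be $M^1$ or $M^2$, with balanced factors $P,P'$. Put
$$F=X_1P,\qquad \Phi=X_0P+F,\qquad \check z_i=(X_0P)_i\cdot(X_0'P')_i.$$
By the last inequality and (C.1),
$$\sum_i|\Phi_i\cdot\Phi_i'-\hat z_i|=o(N).\tag{C.5}$$
By Lemma C.2, no choice of contractions $A,A'$ and of a bounded exposed matrix lowers the objective by more than $o(1)$. For $\epsilon>0$, let
$$I=\{i:\check z^1_i+\epsilon<z_i<\check z^2_i-\epsilon\}.$$

**Step 1: $I$ is large.** By (A.2) and Lemma A.1, the empirical law of $(z_i,\check z_i^1,\check z_i^2)$ is within $o(1)$ in $W_1$ of the law of $(x^\top M_*y+\zeta,\,x^\top M^1y,\,x^\top M^2y)$ for a fresh sample. By (A.3) and Markov's inequality, with probability at least $1/64$ the three bilinear forms are bounded by $C$ and $x^\top(M^2-M^1)y\ge c$. The independent Gaussian noise then places the label in the middle third of this gap with probability at least $c$. So $|I|\ge cN$ for small fixed $\epsilon$.

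**Step 2: residuals vanish on $I$.** With $A=A'=\mathrm{diag}(t_i)$, $t_i\in[0,1]$, the $i$th prediction takes every value between $\check z_i$ and $\Phi_i\cdot\Phi_i'$. For $i\in I$ with $\hat z_i\ge z_i$, we can thus bring the prediction of $M^1$ within $|\Phi_i\cdot\Phi_i'-\hat z_i|$ of $z_i$. For the other $i\in I$, we can do so with $M^2$. Neither change gains more than $o(1)$. By (C.5), $\sum_{i\in I}w_i^2=o(N)$.

**Step 3: corrections vanish on $I$.** Take $M=M^1$. Along a further subsequence, the empirical laws of $|\Phi_i'|^2$ are uniformly integrable after deleting $o(N)$ indices. Let $D$ be the diagonal projector on the remaining indices, and put $Z=D\,\mathrm{diag}(w)\,\Phi'$.

Let $P_1$ have columns in $\mathcal P$ and bounded Frobenius norm. Let $S$ be skew-symmetric with bounded spectral norm. Consider the matrix $(P+\theta P_1)P'^\top$, with $A=De^{\theta S}$ and $A'=D$.

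The deleted indices contribute $o(1)$ to the loss before the change, by (C.5). They also contribute $o(1)$ after it, because by Lemma A.1 any $o(N)$ rows of $\Xi$ or $\Xi'$ have spectral norm $o(\sqrt N)$.

On the other indices, $\Phi$ changes by $\theta\dot\Phi$, with $\dot\Phi=(X_0+X_1)P_1+SF$, up to $O(\theta^2\sqrt N)$ in Frobenius norm. The numbers $\dot\Phi_i\cdot\Phi_i'$ are uniformly integrable there, and $\ell'$ is bounded and Lipschitz. So the objective changes by at most
$$\theta\big(\lambda\langle P,P_1\rangle-\tfrac1N\langle\dot\Phi,Z\rangle\big)+o(\theta)+o_N(1),$$
where the $o(\theta)$ term is uniform in $N$. Using both signs of $\theta$,
$$\lambda N\langle P,P_1\rangle=\langle\dot\Phi,Z\rangle+o(N).\tag{C.6}$$

Let $D_I$ and $\Pi$ be the projectors on the coordinates in $I$ and on $\mathcal P$. Choose
$$P_1=\tfrac1N\Pi X_1^\top D_IF,\qquad B=\tfrac1N(X_0+X_1)\Pi X_1^\top D_I,\qquad S=B^\top-B.$$
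Then $N\langle P,P_1\rangle=\|D_IF\|_F^2$ and $\dot\Phi=B^\top F$. By (C.6), Step 2 and uniform integrability,
$$\lambda\|D_IF\|_F^2\le C\sqrt N\,\|D_IZ\|_F+o(N)=o(N).$$
The same holds for $F'$. Hence $\sum_{i\in I}|\check z_i^1-\Phi_i\cdot\Phi_i'|=o(N)$. With (C.5) and Step 2, this gives $\epsilon|I|\le\sum_{i\in I}|z_i-\check z_i^1|=o(N)$, contradicting Step 1. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 1

The value converges by (C.4) and Appendix B. By Lemmas C.2 and C.3, every solution satisfies $J(\widehat M)+\tau\mathcal E(\widehat M)\ge\mathcal V_\tau-o(1)$ for each fixed $\tau>0$. Letting $\tau\downarrow0$ gives $\mathcal E(\widehat M)\ge\mathcal E_*-o(1)$.

Conversely, let $M_\tau$ minimize $J+\tau\mathcal E$. If $\tau\to0$ slowly enough, Lemma C.4 and (C.4) give
$$J(M_\tau)+\tau\mathcal E(M_\tau)\le\mathcal V_0+\tau\mathcal E_*+o(\tau),\qquad \min J\ge\mathcal V_0-o(\tau).$$
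So $M_\tau$ is a near-solution with $\mathcal E(M_\tau)\le\mathcal E_*+o(1)$. By Lemma C.5, $\|\widehat M-M_\tau\|_F=o(1)$ uniformly over solutions. ∎

### D.2 Proof of Theorem 2

Let $U,V$ contain the singular vectors of $M_*$. Write $\Delta^\perp=(I-UU^\top)\Delta(I-VV^\top)$ and $\Delta^\parallel=\Delta-\Delta^\perp$. The subgradient inequality gives
$$d(\Delta):=\langle UV^\top,\Delta\rangle+\|\Delta^\perp\|_*\le\|M_*+\Delta\|_*-\|M_*\|_*.$$
By (C.4) with $\iota=0$, the least nuclear norm of a noiseless interpolant converges to $\mathcal N(\alpha)$. In particular, $\mathcal N(\alpha)\le\nu_*$. For every $\lambda\ge0$, a solution of (1) has nuclear norm no larger than that of any interpolant of $z$.

**Below the threshold.** Here $\mathcal N(\alpha)<\nu_*$. By Lemma A.2,
$$\|M_*\|_*-\sqrt r\,\|\widehat M-M_*\|_F\le\|\widehat M\|_*\le\mathcal N(\alpha)+C_0|\zeta|_1+o(1).$$
This proves the lower bound on the error.

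**The bound $\alpha_*\ge r$.** Suppose $\mathcal N(\alpha)=\nu_*$. Then $M_*$ is a near-solution, and its nonzero singular values are bounded below. By (C.2), there is $\mathcal Y=\mathcal A^*w$ with
$$\|\mathcal Y\|\le1,\qquad \mathcal YV=U+o(1),\qquad \mathcal Y^\top U=V+o(1).\tag{D.1}$$

We show that this is impossible when $\alpha<r$. Fix $w$ in an $\epsilon$-net of $[-C_0,C_0]^N$, and condition on $G\Sigma U$ and $G'\Sigma'V$. With $W=\mathrm{diag}(w)G'\Sigma'V$ we have $\mathcal YV=\Sigma G^\top W/N$. If $\|G\|\le C\sqrt N$ and $\|\mathcal YV-U\|_F\le C\epsilon$, then $\varsigma_r(W)\ge c\sqrt N$.

For such $W$, the part of $G^\top W/N$ orthogonal to $\Sigma U$ is Gaussian in dimension $r(a-r)$, with covariance at least $cI/N$. It falls in a prescribed ball of radius $C\epsilon$ with probability at most $(C\epsilon)^{r(a-r)}$. The analogous event for $G'$ is conditionally independent. The union bound $(C/\epsilon)^N(C\epsilon)^{r(a+b-2r)}$ tends to zero for small $\epsilon$.

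**The bound $\alpha_*\le C_1r\sigma_0^{-4}$.** We use the small-ball method (Koltchinskii and Mendelson 2015). If $\|\Delta\|_*=1$ and $d(\Delta)\le\frac12$, then $1\le(\sqrt{2r}+\sqrt r)\|\Delta\|_F+\frac12$. By (A.3), $\mathbb E\min(|x^\top\Delta y|,1)\ge c_1\sigma_0^2/\sqrt r$, with $c_1$ absolute.

Let $\mathcal K$ be a set of such matrices, and take $N'$ samples independent of $\mathcal K$. Symmetrization, contraction and the bounded differences inequality give
$$\inf_{\Delta\in\mathcal K}\frac1{N'}\sum_i|x_i^\top\Delta y_i|\ge\frac{c_1\sigma_0^2}{\sqrt r}-2\mathfrak R(\mathcal K)-o(1),\tag{D.2}$$
where $\mathfrak R(\mathcal K)=\mathbb E\sup_{\mathcal K}\frac1{N'}\sum_i\varepsilon_ix_i^\top\Delta y_i$ is the Rademacher complexity.

Consider the unit nuclear norm ball, restricted to row and column spaces of total dimension $j$. A net and Bernstein's inequality bound its complexity by an absolute constant times $\sqrt{j/N'}+j/N'$. Take $j=a+b$ and $N'=N$. If $\alpha\ge C_1r\sigma_0^{-4}$, then (D.2) gives exact recovery, so $\mathcal N(\alpha)=\nu_*$.

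**Above the threshold.** Let $\alpha>\alpha_*$. Split the sample into two batches, the first of size $N_1$ and ratio $\alpha_1\in(\alpha_*,\alpha)$. Let $\mathcal A_1$ be its measurement operator. The first batch admits a certificate (D.1).

It also satisfies, w.h.p. and for all $\Delta$,
$$|\mathcal A_1\Delta^\parallel|_1\ge c\|\Delta^\parallel\|_*.\tag{D.3}$$
Indeed, if $\|\Delta^\parallel\|_*=1$, then $x^\top\Delta^\parallel y=\varsigma gg'+Q$, with $\varsigma\ge c$, standard Gaussians $g,g'$, and $g,g',Q$ independent. The density of $gg'$ has only a logarithmic singularity, so $\mathbb Ee^{-|x^\top\Delta^\parallel y|/t}\le Ct\log(1/t)$ for small $t$. Hence $\mathbb P(|\mathcal A_1\Delta^\parallel|_1\le2t)\le(Ct\log(1/t))^{N_1}$. As $\alpha_1>r$, for small $t$ this beats a $t/C$-net of size $(C/t)^{r(a+b)}$. Then (A.1) gives (D.3).

Now let
$$\mathcal K=\{\Delta:\|\Delta\|_*=1,\ d(\Delta)\le\epsilon,\ |\mathcal A_1\Delta|_1\le\epsilon\}.$$
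For $\Delta\in\mathcal K$, Lemma A.2 gives $|\langle\mathcal Y,\Delta\rangle|\le C\epsilon$. By (D.1),
$$\|\Delta^\perp\|_*-\langle\mathcal Y,\Delta^\perp\rangle=d(\Delta)-\langle\mathcal Y,\Delta\rangle+o(1)\le C\epsilon.$$
Apply (A.4) with $\delta=\sqrt\epsilon$. It shows that $\Delta^\perp$ is within $C\epsilon^{1/4}$, in nuclear norm, of a matrix $\Delta_1$ in the unit ball. The rows and columns of $\Delta_1$ lie in spaces of dimension at most $C\sqrt\epsilon N$ that depend only on $\mathcal Y$.

Use (A.2) with $k=\lceil\epsilon^{-1/4}\rceil$, and a net on the factors. The vectors $\mathcal A_1\Delta_1$ are then covered by $\exp(C\epsilon^{1/5}N)$ balls of $|\cdot|_1$-radius $C\epsilon^{1/8}$. Since $|\mathcal A_1\Delta|_1\le\epsilon$, so are the vectors $\mathcal A_1\Delta^\parallel$. By (D.3), the matrices $\Delta^\parallel$ have a cover of the same size and radius $C\epsilon^{1/8}$ in nuclear norm.

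For the second batch, Bernstein's inequality on this cover and the bound for restricted balls give $\mathfrak R(\mathcal K)\le C\epsilon^{1/10}$. For small $\epsilon$, (D.2) shows that every $\Delta\in\mathcal K$ has $|\mathcal A\Delta|_1\ge c$. Thus every $\Delta$ of unit nuclear norm has $d(\Delta)\ge c$ or $|\mathcal A\Delta|_1\ge c$. As $d(\Delta)\ge-\|\Delta\|_*$, we obtain
$$c\|\Delta\|_*\le d(\Delta)+C|\mathcal A\Delta|_1\qquad\text{for all }\Delta.$$

Take $\Delta=\widehat M-M_*$. Lemma A.2 gives $d(\Delta)\le C_0|\zeta|_1$. Together with the optimality conditions, it also bounds the residuals by $C_0\lambda/2$. So $|\mathcal A\Delta|_1\le|\zeta|_1+C_0\lambda/2$, which proves the upper bound. None of the events used depends on $\zeta$ or $\lambda$. ∎

## E Proof of Theorem 3

After a linear change of the factors, $\mathbb Ep_*p_*^\top=\mathbb Ep_*'p_*'^\top=D$ is diagonal, and $\nu_*=\mathrm{tr}D$. Put $\bar p=D^{-1/2}p_*$ and $\bar u=D^{-1/2}u/s_*\sim N(0,I_r)$. Write
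$$(v_0,v_1,v_2)=\big(1,\ |\bar u'|^2/r,\ |\bar u|^2/r\big),\qquad (\kappa_0,\kappa_1,\kappa_2)=(\kappa,\rho,\rho').$$

### E.1 Lower bounds

Fix $c_0>0$ and $c_1,c_2\ge0$. For small $t>0$, take the first $r$ coordinates of $p$ to be
$$(D-tc_0I)^{1/2}\bar p+tc_1(s_*/s)D^{-1/2}\eta.$$
Define $p'$ in the same way, with $c_2$. These coordinates contribute $\nu_*-trc_0+O(t^2)$ to $\nu$. Up to $O(t^2)$ in $L^1$, their prediction is
$$u\cdot u'+ts_*s_*'\big[Z+c_1\sqrt\gamma\,\bar u'\cdot f+c_2\sqrt{\gamma'}\,\bar u\cdot f'\big],\qquad Z=-c_0\bar u\cdot\bar u'+c_1\bar u'\cdot\xi+c_2\bar u\cdot\xi',$$
where $\xi,\xi'\sim N(0,I_r)$ are independent of $\bar u,\bar u'$ and of each other.

Append $l$ coordinates $\sqrt{\vartheta/l}\,q(s)\tilde\eta$ to $p$, and likewise to $p'$, with $q,q'$ nearly attaining $\Theta$. They add $\vartheta$ to $\nu$. Let $g,g'$ be their standardized Gaussian parts. Use the corrections $\tilde f=eg'$ and $\tilde f'=eg$, where $e$ is a scalar function of the earlier variables with $\mathbb Ee^2\le1$. These are uncorrelated with $f,f'$. As $l\to\infty$, the new coordinates add approximately $\vartheta\Theta e/\sqrt\alpha$ to the prediction, in $L^1$.

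Take $\vartheta$ to be a fixed fraction, close to one, of $trc_0$, and remove the remaining error by Lemma B.1. We conclude that $\mathcal N(\alpha)<\nu_*$ whenever
$$Z+rc_0\sqrt{\kappa/\alpha}\;e+c_1\sqrt\gamma\,\bar u'\cdot f+c_2\sqrt{\gamma'}\,\bar u\cdot f'=0$$
has a solution with $\mathbb Ee^2<1$, $\mathbb Eff^\top\preceq I$ and $\mathbb Ef'f'^\top\preceq I$.

Choose weights $\mu_j\ge0$ and put $S=\sum_j\mu_jv_j$. Let the three correction terms cancel the fractions $\mu_jv_j/S$ of $Z$, with $f$ parallel to $\bar u'$ and $f'$ parallel to $\bar u$. By rotation invariance, the constraints hold if, for each $j$ with $\mu_j>0$,
$$\mathbb E\Big[\frac{\mu_j^2v_j}{S^2}\big(c_0^2v_1v_2+c_1^2v_1+c_2^2v_2\big)\Big]<\frac r\alpha\,\kappa_jc_j^2.\tag{E.1}$$

For part 1, take $c_j^2=\mu_j$. Then (E.1) reads $\Psi_j<r\kappa_j/\alpha$, where
$$\Psi_j(\mu)=\mathbb E\Big[\frac{\mu_jv_j}S\cdot\frac{S+\mu_0(v_1v_2-1)}S\Big].$$
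These functions are continuous on the simplex, and $\Psi_j>0$ exactly when $\mu_j>0$. So $\mu\mapsto\Psi/\sum_j\Psi_j$ maps each face into itself, and is therefore onto. Choose $\mu$, necessarily interior, with $\Psi$ proportional to $(\kappa_j)$. Now
$$\sum_j\Psi_j=1+\mu_0\,\mathrm{Cov}(v_1v_2,1/S)<1,$$
because $v_1v_2$ is strictly increasing and $1/S$ strictly decreasing in the independent variables $v_1,v_2$. Hence $\alpha_*\ge r(1+\kappa)/\sum_j\Psi_j>r(1+\kappa)$. This also gives the lower bound in part 2.

For part 3, take $\mu=(\kappa,\rho,0)$, $c_2=0$ and $c_0^2+c_1^2=1$. Then (E.1) requires $\mathbb E[\kappa v_1/S^2]<rc_0^2/\alpha$ and $\mathbb E[\rho v_1^2/S^2]<rc_1^2/\alpha$. This is solvable when $\mathbb E[v_1/S]<r/\alpha$. So $\alpha_*\ge r/\mathbb E[v/(\kappa+\rho v)]$, and $\kappa\to\bar\kappa$ as $\rho\to1$.

### E.2 Upper bounds

Take any configuration with $\hat z=u\cdot u'$. Write $p=B\bar p+p^\perp$, with $\mathbb Ep^\perp\bar p^\top=0$. By alignment, $\Phi=s_*B\bar u+\Phi^\perp$, where $\Phi^\perp=\omega^\perp+F$ and $\omega^\perp$ is independent of $\bar u$. Bessel's inequality gives $\mathbb EFF^\top\preceq\gamma\,\mathrm{Cov}(\omega^\perp)$. The constraint becomes
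$$0=s_*s_*'\,\bar u^\top(B^\top B'-D)\bar u'+s_*'\,\bar u'\cdot B'^\top\Phi^\perp+s_*\,\bar u\cdot B^\top\Phi'^\perp+\Phi^\perp\cdot\Phi'^\perp.\tag{E.2}$$
Write $B'^\top\omega^\perp=Q^{1/2}\xi$ and $B^\top\omega'^\perp=Q'^{1/2}\xi'$, with $\xi,\xi'\sim N(0,I_r)$. If $Q$ or $Q'$ is singular, complete these vectors with independent Gaussians.

Let $w$ be a bounded function of $(\bar u,\bar u',\xi,\xi')$ that is invariant under simultaneous orthogonal transformations. Put
$$\beta_0=\tfrac1r\mathbb E[w\,\bar u\cdot\bar u'],\qquad \beta_1=-\tfrac1r\mathbb E[w\,\bar u'\cdot\xi],\qquad \beta_2=-\tfrac1r\mathbb E[w\,\bar u\cdot\xi'].$$
Multiply (E.2) by $w$ and take expectations. The first term gives $s_*s_*'\beta_0(\mathrm{tr}B^\top B'-\nu_*)$. By Cauchy–Schwarz, the second gives at most $s_*'\,\mathrm{tr}(Q^{1/2})\big(\sqrt{\gamma\,\mathbb Ew^2v_1}-\beta_1\big)$. The third is analogous.

For the last term, consider one coordinate, with $\|p_j^\perp\|_2=1$ by homogeneity. Put $q(s)=\mathbb E[(p_j^\perp)^2\mid s]^{1/2}$. Then $\|\omega_j^\perp\|_2=\|sq\|_2$ and $\|F_j\|_2\le\sqrt\gamma\,\mathbb E[sq]$. Expanding the product and summing over coordinates, the last term gives at most
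$$\big(\Theta\|w\|_2/\sqrt\alpha+\mathsf e\big)\cdot\tfrac12\big(\mathbb E|p^\perp|^2+\mathbb E|p'^\perp|^2\big),$$
where
$$\mathsf e=\sup_{g,g'}\Big\{|\mathbb Ewgg'|+\sqrt\gamma\,(\|wg'\|_2-\|w\|_2)_++\sqrt{\gamma'}\,(\|wg\|_2-\|w\|_2)_+\Big\}+\sqrt{\gamma\gamma'}\,\|w\|_\infty.$$
Here $g$ ranges over unit linear combinations of $\xi$ and of one further independent Gaussian, and $g'$ likewise for $\xi'$.

Since $\mathrm{tr}B^\top B'\le\frac12(\|B\|_F^2+\|B'\|_F^2)$, we obtain $\nu(\mathfrak c)\ge\nu_*$, and hence $\alpha\ge\alpha_*$, provided that
$$\beta_0>\sqrt{\kappa\,\mathbb Ew^2/\alpha}+\frac{\mathsf e}{s_*s_*'},\qquad \beta_j\ge\sqrt{\kappa_j\,\mathbb E[w^2v_j]/\alpha}\quad(j=1,2).\tag{E.3}$$

For part 2, let $\alpha=(1+\epsilon)r(1+\kappa)$ and $c_j^2=\kappa_j/(1+\kappa)$. Take
$$w=\psi\big(r^{-1/2}(c_0\bar u\cdot\bar u'-c_1\bar u'\cdot\xi-c_2\bar u\cdot\xi')\big),$$
where $\psi$ is a smooth bounded truncation of the identity with bounded derivatives. Let $g_0\sim N(0,1)$. By the central limit theorem, $\sqrt r\beta_j\to c_j\mathbb E[g_0\psi(g_0)]$ and $\mathbb E[w^2v_j]\to\mathbb E\psi(g_0)^2$.

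Two Gaussian integrations by parts give $|\mathbb Ewgg'|=O(1/r)$. One coordinate of $\xi$ or $\xi'$ changes $w$ by $O(r^{-1/2})$ in $L^4$, so $\|wg\|_2$ and $\|wg'\|_2$ equal $\|w\|_2+o(1)$. Thus $\mathsf e=o(r^{-1/2})$. If $\psi$ is close enough to the identity, (E.3) holds for large $r$.

For part 3, put $S=\bar\kappa+v_1$ and $\bar v=\mathbb E[v_1/S]$, and fix $\alpha>r/\bar v$. Let
$$w_0=(c_0\bar u\cdot\bar u'-c_1\bar u'\cdot\xi)/S,\qquad c_0^2=\mathbb E[\bar\kappa v_1/S^2]/\bar v,\qquad c_1^2=\mathbb E[v_1^2/S^2]/\bar v.$$
Then $c_0^2+c_1^2=1$. For $w_0$ we have
$$\beta_0=c_0\bar v,\qquad \beta_1=c_1\bar v,\qquad \bar\kappa\,\mathbb Ew_0^2=rc_0^2\bar v,\qquad \mathbb E[w_0^2v_1]=rc_1^2\bar v.$$
So the conditions on $\beta_0$ and $\beta_1$ hold strictly at $\rho=1$ when $\mathsf e$ is omitted.

Let $w$ be a high truncation of $w_0$, minus $\delta\tanh(\bar u\cdot\xi')$. For small $\delta$, these strict inequalities persist, and $\beta_2>0$. Since $w_0$ does not involve $\xi'$, we have $\limsup_{\rho\to1}\mathsf e\le C\delta$. Hence (E.3) holds for small $\delta$ and $\rho$ close to one. ∎
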